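\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
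\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}

\title{Heavy-Ball Momentum Escapes Saddle Points\\ in Polynomial Time without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Polyak's heavy-ball method, started from a random position and velocity and never perturbed afterwards, reaches an approximate second-order stationary point in polynomial time on a class of nonconvex objectives where gradient descent can need exponential time.
The class consists of smooth functions whose strict saddles lie at $K$ loss levels and satisfy a \L{}ojasiewicz inequality there. The saddles may be degenerate, non-isolated, or exponentially many.
For a fixed \L{}ojasiewicz exponent and a suitable momentum coefficient close to one, the iteration count is polynomial in $K$, the dimension, and the accuracy and regularity parameters. It is polylogarithmic in the inverse scale of the initial randomness.
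If the velocity is halved whenever it exceeds a threshold, the dependence on the number of levels disappears for nondegenerate saddles.
The proof rests on the conformal conservation law of momentum dynamics: phase volume contracts at a rate set by the friction alone, so the randomness of the initialization is still available at later saddles.
On an explicit function of $N$ variables, gradient descent needs $4^{N-1}$ steps and heavy ball needs polynomially many.
We also obtain polynomial-time global convergence for two-layer linear networks with a balancing penalty, at every width and without whitening the inputs.
\end{abstract}

\section{Introduction}

A gradient method leaves a strict saddle after a time proportional to the logarithm of the inverse of its unstable component.
Random initialization makes this component large enough at the first saddle. It need not do so at later ones, because the dynamics contracts other directions while it waits, and those directions may become unstable next.
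The waiting times can then grow geometrically. This is how \citet{Du2017} showed that randomly initialized gradient descent can take exponential time. The general polynomial guarantees avoid the problem by drawing fresh randomness along the trajectory.

For two-layer linear networks, \citet{ZhangPeyre2026} show that conservation laws can exclude such degeneration: a conserved spectral gap gives gradient flow a global rate.
For heavy-ball dynamics they identify a different law, under which the symplectic form is rescaled by a known factor. Their momentum convergence theorem does not use it. It relies on an energy and damping certificate, which is satisfied at large initialization scales.

We show that the conformal law, which holds for every objective, can replace injected noise.
Write the momentum coefficient as $\beta=1-h^2$ and consider $h^{-2}$ consecutive steps in dimension $N$.
During these steps phase volume contracts by a factor $e^{-O(N)}$, whatever the landscape.
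The states that stay near a saddle of curvature $-\lambda$ for that long have volume about $e^{-c\sqrt\lambda/h}$.
So for roughly $\sqrt\lambda/(Nh)$ such periods, the law of the iterate remains too diffuse to be trapped.
When $h$ is small, this is long enough for friction to carry the energy past every saddle level.

\paragraph{Related work}
Stable manifold arguments show that gradient descent \citep{Lee2016} and heavy ball \citep{ONeillWright2019} almost surely do not converge to strict saddles, but they give no time bound.
Polynomial bounds are known with injected perturbations \citep{Ge2015,Jin2017}, including for momentum and restarted methods \citep{Jin2018,LiLin2023}, and with suitable gradient noise \citep{Wang2020}.
\citet{Dixit2023} estimate exit times of unperturbed momentum methods under conditions on the state at which they enter a saddle neighborhood.
Global polynomial bounds for unperturbed gradient descent have been proved for particular models, including phase retrieval \citep{Chen2019}, dictionary learning \citep{Gilboa2019}, matrix factorization \citep{YeDu2021} and matrix completion \citep{MaFattahi2024}.
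We know of no earlier global polynomial bound for unperturbed heavy ball on a general class of functions where gradient descent is exponentially slow.

Several ingredients are borrowed. The energy inequality is classical \citep{ZavrievKostyuk1993}. Conformal symplecticity of the discrete method is discussed by \citet{Franca2020}, and momentum conservation laws for networks by \citet{Marcotte2024}.
Bounding a trapping region by comparing two trajectories is an idea of \citet{Jin2017,Jin2018}, who apply it to a fresh perturbation. Our new step is to pull the trapping regions back to time zero, and to show that the friction needed for convergence is too small to inflate them.
Our lower bound uses the mechanism of \citet{Du2017} in a new explicit function.

\paragraph{Our contributions}
Section~\ref{sec:laws} bounds the contraction of phase volume and the volume of trapped states (Propositions~\ref{prop:laws} and~\ref{prop:trap}).
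Section~\ref{sec:main} gives the polynomial bound (Theorem~\ref{thm:main} and Corollary~\ref{cor:random}). It implies global exponential convergence on benign landscapes (Corollary~\ref{cor:exp}) and, with a speed limit, a bound for Morse functions that is independent of the number of saddles (Corollary~\ref{cor:morse}).
Section~\ref{sec:sep} proves an exponential separation from gradient descent, and shows that the momentum coefficient must tend to one (Theorem~\ref{thm:sep}).
Section~\ref{sec:linear} treats two-layer linear networks (Theorem~\ref{thm:linear}).
All proofs are in the appendix.

\paragraph{Setup}
Norms are Euclidean or Frobenius unless marked otherwise.

\begin{assumption}[Smooth objective]\label{ass:smooth}
The function $f\in C^2(\R^N)$ has finite infimum $f_\star$ and satisfies $\norm{\nabla^2f}_{\rm op}\le L$. Its Hessian is $\rho$-Lipschitz in operator norm.
\end{assumption}

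Fix $h\in(0,1]$, $\beta:=1-h^2$, and a speed limit $\nu\in(0,\infty]$. We study the deterministic iteration
\begin{equation}\label{eq:hb}
 p_{k+1}=\beta_kp_k-\tfrac{h}{\sqrt L}\nabla f(x_k),\qquad
 x_{k+1}=x_k+\tfrac{h}{\sqrt L}p_{k+1},\qquad
 \beta_k:=\begin{cases}\beta&\text{if }\norm{p_k}\le\nu,\\ 1/2&\text{otherwise.}\end{cases}
\end{equation}
An index with $\norm{p_k}>\nu$ is a \emph{braking step}.
The case $\nu=\infty$ is the \emph{plain} method of \citet{Polyak1964},
\[
 x_{k+1}=x_k-\tfrac{1-\beta}{L}\nabla f(x_k)+\beta(x_k-x_{k-1}).
\]
It applies the learning rate $1/L$ to an exponential moving average of the gradients, and $\beta=0$ is gradient descent.

Replacing $(x,p,\nu,f)$ by $(\rho x/L,\ \rho p/L^{3/2},\ \rho\nu/L^{3/2},\ \rho^2f/L^3)$ preserves \eqref{eq:hb} and gives $L=\rho=1$.
\emph{We use these units from here through Section~\ref{sec:main}.}
Fix an energy budget $\Delta>0$ and tolerances $\eps,\lambda\in(0,1]$. Call $x$ an \emph{approximate saddle} if $\norm{\nabla f(x)}\le\eps$ and $\lambda_{\min}(\nabla^2f(x))<-2\lambda$.

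\begin{assumption}[\L{}ojasiewicz inequality at the saddle levels]\label{ass:levels}
There are $K,M\ge1$ and $\alpha\in(1,2]$ with the following property. For each connected component $Z$ of $\{f\le f_\star+\Delta,\ \norm{\nabla f}\le9\nu\}$, there is a set $\cC_Z$ of at most $K$ real numbers such that
\begin{equation}\label{eq:loj}
 \dist(f(x),\cC_Z)\le M\norm{\nabla f(x)}^{\alpha}
 \quad\text{at every approximate saddle }x\in Z.
\end{equation}
\end{assumption}

For $\nu=\infty$ and $\alpha=2$, this is a Polyak--\L{}ojasiewicz (PL) inequality with $K$ levels in place of the single level $f_\star$.
Only critical values are counted, and nothing is required near local minima.
By \L{}ojasiewicz's gradient inequality and compactness, every real-analytic function with a bounded sublevel set $\{f\le f_\star+\Delta\}$ satisfies the assumption for some $K,M,\alpha$.
A finite speed limit weakens it, since different components may then use different levels.

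\section{Conformal conservation and trapping sets}\label{sec:laws}

\paragraph{Energy and phase volume}
Friction reduces both the mechanical energy $\cE_k:=f(x_k)+\norm{p_k}^2/2$ and the Lebesgue measure $\vol$ on phase space $\R^{2N}$. The second effect does not depend on $f$.

\begin{proposition}[Dissipation and volume transport]\label{prop:laws}
Let Assumption~\ref{ass:smooth} hold and $h\le1/4$. Then
\begin{equation}\label{eq:energy}
 \cE_{k+1}\le\cE_k-\tfrac{1-\beta_k}{2}\norm{p_k}^2,
 \qquad f\le\cE_k\ \text{on the segment }[x_k,x_{k+1}].
\end{equation}
A trajectory with $\cE_0\le f_\star+\Delta$ has at most $Q:=4\Delta/\nu^2$ braking steps. For every Borel set $\cT\subset\R^{2N}$,
\begin{equation}\label{eq:pullback}
 \vol\{(x_0,p_0):\cE_0\le f_\star+\Delta,\ (x_k,p_k)\in\cT\}
 \le\bigl(2^N(k+1)\bigr)^Q\beta^{-Nk}\vol\cT .
\end{equation}
\end{proposition}

For the plain method, $Q=0$. Gradient descent with stepsize $\tau$ has Jacobian $\det(\Id-\tau\nabla^2f)$ instead, so it contracts volume on the same time scale on which it leaves saddles. With momentum these two time scales, $h^{-2}$ and $h^{-1}$, can be separated.

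\paragraph{Trapped states}
The next estimate covers all points of negative curvature at once and uses only smoothness.

\begin{proposition}[Trapped states have small volume]\label{prop:trap}
Let Assumption~\ref{ass:smooth} hold, and let $h\le\sqrt\lambda/4$, $R\ge1$, $T\ge2$ and $r:=\lambda/(32N)$.
Let $\cT(R,T)$ be the set of states $(x_0,p_0)$ with $\norm{x_0},\norm{p_0}\le R$ and $\lambda_{\min}(\nabla^2f(x_0))\le-\lambda$ whose plain iterates satisfy $\norm{x_k-x_0}\le r$ for $0\le k<T$. Then
\[
 \vol\cT(R,T)\le4h^{-3}\,(48R^3/r)^N\,e^{-(T-1)h\sqrt\lambda/4}.
\]
\end{proposition}

\section{Polynomial-time convergence of momentum dynamics}\label{sec:main}

\paragraph{Second-order stationarity}
Call an initial state \emph{admissible} if $\norm{x_0}\le R$ and $\cE_0\le f_\star+\Delta$, where $R\ge1$. In the main theorem, $A$ bounds the friction $h^2k$ accumulated before a good iterate is found.

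\begin{theorem}[Escape from saddles without perturbations]\label{thm:main}
There is a universal constant $C$ for which the following holds. Under Assumptions~\ref{ass:smooth} and~\ref{ass:levels}, set
\[
 \eta:=\min\Bigl\{\eps,\frac{h\lambda}{N}\Bigr\},\qquad
 A:=C\Bigl(\frac{\Delta}{\eps^2}+(Q+1)KM\eta^{\alpha-2}\Bigr)\log\frac{2R}{\eta},
\]
and suppose that
\begin{equation}\label{eq:condition}
 NAh\le\sqrt\lambda .
\end{equation}
Then for all admissible initial states outside a set of volume at most $e^{-\sqrt\lambda/(4h)}$, some iterate with $k\le A/h^2$ satisfies
\begin{equation}\label{eq:success}
 \norm{p_k}\le\eps,\qquad\norm{\nabla f(x_k)}\le\eps,\qquad\nabla^2f(x_k)\succeq-2\lambda\Id .
\end{equation}
\end{theorem}

As $h\to0$, the left side of \eqref{eq:condition} is of order $h^{\alpha-1}\log(1/h)$. The condition therefore holds for every sufficiently small friction, at any initial energy.

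\paragraph{Random initialization}
Below, $\widetilde O$ hides constants depending on $\alpha$ and powers of the logarithms of all parameters, including $R$, $1/\sigma$ and $1/\delta$.

\begin{corollary}[Polynomial iteration count]\label{cor:random}
Under Assumptions~\ref{ass:smooth} and~\ref{ass:levels}, let $(x_0,p_0)$ be a random admissible state with density at most $\sigma^{-2N}$, where $\sigma,\delta\in(0,1)$. Put $\overline K:=\Delta/\eps^2+(Q+1)KM$.
There is a choice of $h$, depending only on the stated parameters, such that with probability at least $1-\delta$ the following holds.
\begin{enumerate}
\item[(a)] If $\alpha=2$, then $1/h=\widetilde O(N\overline K/\sqrt\lambda)$ and \eqref{eq:success} is reached within $\widetilde O(N^2\overline K^3/\lambda)$ iterations.
\item[(b)] If $1<\alpha<2$, then $1/h=\widetilde O\bigl(\eps^{-1}+(N^2\overline K/\lambda^2)^{1/(\alpha-1)}\bigr)$ and \eqref{eq:success} is reached within $h^{-3}$ iterations.
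\end{enumerate}
\end{corollary}

The density condition requires a random initial velocity as well as a random position. Their scale enters only through $\log(1/\sigma)$, so an exponentially small perturbation of a start at rest is enough.

\begin{corollary}[Global exponential convergence]\label{cor:exp}
In Theorem~\ref{thm:main}, suppose that for some finite $e_0\in[\eps^2,\nu^2/2]$:
\begin{enumerate}
\item[(i)] $f-f_\star\le M\norm{\nabla f}^2$ on $\{f\le f_\star+e_0\}$;
\item[(ii)] $f\le f_\star+e_0/2$ wherever $f\le f_\star+\Delta$, $\norm{\nabla f}\le\eps$ and $\nabla^2f\succeq-2\lambda\Id$.
\end{enumerate}
Then, outside the same exceptional set,
\[
 f(x_k)-f_\star\le2e_0\exp\Bigl(-\frac{h^2k-A}{330M}\Bigr)\qquad\text{for all }k\ge A/h^2 .
\]
\end{corollary}

\paragraph{Arbitrarily many saddle levels}
With a speed limit, a trajectory that does not brake stays in one component of the small-gradient set, and each braking step costs a fixed amount of energy. This removes the total number of levels from the bound. We state the consequence for strongly Morse functions in the sense of \citet{Mei2018}.

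\begin{corollary}[Morse functions]\label{cor:morse}
Let Assumption~\ref{ass:smooth} hold and $\mu\in(0,1]$. Suppose that $\nabla^2f$ has no eigenvalue in $(-\mu,\mu)$ wherever $f\le f_\star+\Delta$ and $\norm{\nabla f}\le\mu^2$.
Take $\nu=\mu^2/72$, $\eps\le\nu$, and a random initial state as in Corollary~\ref{cor:random}.
For a suitable $h$, with probability at least $1-\delta$, the iteration comes within $2\eps/\mu$ of a local minimizer in a number of steps polynomial in $N$, $\Delta$, $1/\eps$ and $\log(R/(\sigma\delta))$.
\end{corollary}

\section{Exponential separation from gradient descent}\label{sec:sep}

\paragraph{A chain of switches}
For $x=(\xi_1,\ldots,\xi_N)$ with $N\ge2$, put $s_j:=\sin^2\xi_j$, $s_0:=1$ and $c_j:=4N-2j+1$. Define
\begin{equation}\label{eq:example}
 f_N(x):=\sum_{j=1}^N s_j\bigl(c_j-(c_j+1)s_{j-1}\bigr).
\end{equation}
Coordinate $j$ is attracted to zero until coordinate $j-1$ has switched on, and is repelled afterwards.
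Each summand involves two consecutive coordinates and has derivatives of orders up to three of size $O(N)$. Hence Assumption~\ref{ass:smooth} holds with $L=\rho=C_0N$ for a universal $C_0\ge8$.
The proof shows that all local minima are global, that all other critical points are strict saddles, and that there are only $O(N^2)$ critical values.

\begin{theorem}[Momentum is exponentially faster]\label{thm:sep}
There is a universal $c>0$ such that the following holds for $f=f_N$, all large $N$, and $\mathcal B:=[-c/\sqrt N,c/\sqrt N]^{2N}$.
\begin{enumerate}
\item[(a)] Gradient descent with any stepsize $\tau\in(0,1/L]$, from any $x_0\in[-\frac14,\frac14]^N$, has $f(x_k)-f_\star\ge\frac12$ for all $k<4^{N-1}$.
\item[(b)] Plain heavy ball with $h\in[1/N,1]$, from any state in $\mathcal B$, has $f(x_k)-f_\star\ge\frac12$ for all $k<(1+ch)^{N-1}$.
\item[(c)] Plain heavy ball with $h=N^{-6}$, from a uniform state in $\mathcal B$, satisfies with probability at least $1-e^{-N}$
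\[
 f(x_k)-f_\star\le e^{-k/N^{15}}\qquad\text{for all }k\ge N^{17}.
\]
\end{enumerate}
\end{theorem}

By (b), no fixed $\beta<1$ gives a polynomial bound on this class. For the plain method \eqref{eq:hb}, the friction has to be polynomially small, as it is in \eqref{eq:condition}.

\section{Two-layer linear networks}\label{sec:linear}

\paragraph{Regression at arbitrary width}
Let $U\in\R^{d_u\times n}$ and $V\in\R^{d_v\times n}$ with $d_v\le d_u$, and write $W:=\binom UV$. We absorb the width normalization into the factors, so the predictor is $VU^\top$.
For a teacher $S_\star$ and an input second moment $C_z\succ0$, set $Y:=S_\star C_z^{1/2}$ and
\begin{equation}\label{eq:network}
 f(W):=\tfrac12\norm{VU^\top C_z^{1/2}-Y}^2+\tfrac14\norm{U^\top U-V^\top V}^2 .
\end{equation}
The second term is the usual balancing penalty \citep{Tu2016}. It makes sublevel sets bounded. Since every predictor has a balanced factorization, $f_\star$ is still the least regression loss at width $n$.

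A positive support gap forces $n\ge d_v$, and the gap can vanish under isotropic sampling even at such widths \citep{ZhangPeyre2026}.
Without it, \citet{Chitour2023} and \citet{Bah2022} prove almost-sure convergence of unpenalized gradient flow, with no bound on the time.
The next result gives a time bound for momentum at every width, including bottlenecks.

\begin{theorem}[Global convergence in polynomial time]\label{thm:linear}
Let $Y$ have singular values $\sigma_1>\cdots>\sigma_{d_v}>\sigma_{d_v+1}:=0$. Let $B\ge2$ bound
\[
 d_u,\quad n,\quad\norm{C_z}_{\rm op},\quad\norm{C_z^{-1}}_{\rm op},\quad\sigma_1,\quad\max_{i\le d_v}(\sigma_i-\sigma_{i+1})^{-1}.
\]
Initialize all entries of the weights and velocities as independent centered Gaussians with standard deviations in $[e^{-B},B]$.
For every $\epsilon\in(0,1)$ there are $L,\nu,h$, depending only on $B$ and $\epsilon$, such that with probability at least $1-e^{-B}$ the iteration \eqref{eq:hb} satisfies
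\[
 f(W_k)-f_\star\le\epsilon\qquad\text{for all }k\ge(B/\epsilon)^{c},
\]
where $c$ is universal.
The same holds for plain heavy ball with the bound $(KB/\epsilon)^c$, where $K:=\sum_{j\le\min(n,d_v)}\binom{d_v}{j}$ and $h$ may also depend on $K$.
\end{theorem}

Thus the speed limit is unnecessary when the width is bounded or $d_v=O(\log B)$. In both versions the initialization may be exponentially small.

\section{Conclusion}
The conformal conservation law limits how fast momentum dynamics can forget a random initialization. Together with a \L{}ojasiewicz inequality at the saddle levels, this gives polynomial escape times for a deterministic iteration, on a class where gradient descent has no such bound.
We do not obtain a polynomial bound from smoothness alone, and we do not treat an initial velocity that is exactly zero.
Our exponents are large and are not claimed to be optimal. In particular, perturbed methods depend only polylogarithmically on the dimension, and we do not know whether unperturbed momentum can match this.

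\appendix
\section{Notation table}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Notation & Meaning & First reference\\
\midrule
$h,\beta,\nu$ & Friction scale, momentum $1-h^2$, speed limit & Eq.~\eqref{eq:hb}\\
$\Delta,\eps,\lambda$ & Energy budget, gradient and curvature tolerances & Setup\\
$K,M,\alpha$ & Levels per component, \L{}ojasiewicz constant and power & Assumption~\ref{ass:levels}\\
$\cE_k,Q$ & Mechanical energy, bound on braking steps & Proposition~\ref{prop:laws}\\
$r,\cT(R,T)$ & Trapping radius, set of trapped states & Proposition~\ref{prop:trap}\\
$\eta,A$ & Speed scale, bound on accumulated friction & Theorem~\ref{thm:main}\\
$T,P$ & Window length, root mean square speed & Lemma~\ref{lem:window}\\
\bottomrule
\end{tabular}
\end{center}

\section{Technical details and proofs}
In Appendices~\ref{app:laws}--\ref{app:main} we have $L=\rho=1$ and write $g_k:=\nabla f(x_k)$.

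\subsection{Dissipation and volume transport}\label{app:laws}

\begin{proof}[Proof of Proposition~\ref{prop:laws}]
For $t\in[0,1]$, smoothness bounds $f(x_k+thp_{k+1})$ by the convex function
\[
 \phi(t):=f(x_k)+th\ip{g_k}{p_{k+1}}+\tfrac12t^2h^2\norm{p_{k+1}}^2 .
\]
Since $hg_k=\beta_kp_k-p_{k+1}$ and $\beta_k+h^2\le1$,
\[
 \phi(1)\le f(x_k)+\tfrac{\beta_k}2\norm{p_k}^2+\bigl(\tfrac{\beta_k+h^2}{2}-1\bigr)\norm{p_{k+1}}^2
 \le f(x_k)+\tfrac{\beta_k}2\norm{p_k}^2-\tfrac12\norm{p_{k+1}}^2 .
\]
This gives the energy inequality. As $\phi(0),\phi(1)\le\cE_k$, it also gives the bound on the segment. Each braking step lowers the energy by at least $\nu^2/4$, so there are at most $Q$ of them.

For a prescribed value $b$ of $\beta_k$, one step is the composition of the $C^1$ diffeomorphisms
\[
 (x,p)\mapsto(x,bp),\qquad(x,p)\mapsto(x,p-h\nabla f(x)),\qquad(x,p)\mapsto(x+hp,p).
\]
The last two are symplectic and the first multiplies the symplectic form by $b$. The Jacobian determinant is therefore $b^N$.
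The first $k$ steps have at most $(k+1)^Q$ possible braking patterns. Each pattern defines a diffeomorphism of $\R^{2N}$ with Jacobian at least $2^{-NQ}\beta^{Nk}$. Summing the volumes of the preimages of $\cT$ proves \eqref{eq:pullback}.
\end{proof}

Put $q:=\lceil1/h\rceil$ and $T:=3q^2$. For $h\le1/4$ we have $1\le hq\le5/4$ and $3\le h^2T\le5$.
A \emph{window} is a set of $T$ consecutive indices. It is \emph{free} if it contains no braking step.

\begin{lemma}[One free window]\label{lem:window}
Let $h\le1/4$. Consider a free window starting at $k_0$, and let $P^2$ be the mean of $\norm{p_k}^2$ over it. Then:
\begin{enumerate}
\item[(a)] $\cE_{k_0}-\cE_{k_0+T}\ge P^2$;
\item[(b)] $\norm{x_k-x_{k_0}}\le5P/h$ and $\norm{g_k}\le8\nu$ throughout the window;
\item[(c)] the window contains an index $k$, called \emph{marked}, with $\norm{p_k}\le P$ and $\norm{g_k}\le8P$.
\end{enumerate}
\end{lemma}

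\begin{proof}
By \eqref{eq:energy} the energy drops by at least $h^2TP^2/2$, which gives (a). The displacement is at most $hTP\le5P/h$.

Cut the window into $q$ blocks of $3q$ indices, and consider a block with root mean square speed $P'$.
Its positions, and hence its gradients, differ pairwise by at most $3hqP'$.
Choose $i$ in its first third and $j$ in its last third with $\norm{p_i},\norm{p_j}\le\sqrt3P'$. Then $j-i\ge q$ and
\[
 h\sum_{l=i}^{j-1}g_l=p_i-p_j-h^2\sum_{l=i}^{j-1}p_l .
\]
The mean of these gradients thus has norm at most $(2\sqrt3+3h)P'$. So every gradient in the block has norm at most $(2\sqrt3+3h+3hq)P'\le8P'$.
All blocks have $P'\le\nu$, which completes (b). Some block has $P'\le P$, and its slowest index gives (c).
\end{proof}

\subsection{Volume of the trapping set}\label{app:trap}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Fix $\bar x$ such that $H:=\nabla^2f(\bar x)$ has a unit eigenvector $e$ with eigenvalue $-a\le-\lambda$. Let $\cT_{\bar x}$ be the compact set of states with $\norm{x_0},\norm{p_0}\le R$ whose plain iterates $x_0,\ldots,x_{T-1}$ lie within $2r$ of $\bar x$. We show that it is thin in one direction.

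\emph{Step 1: an exponential weight.}
At most $N-1$ eigenvalues of $H$ lie in $(-\lambda,-\lambda/2)$. So there is $b\in(\lambda/2,\lambda)$ such that $-b$ is at distance at least $\omega:=\lambda/(4N)=8r$ from the spectrum. Define $1<\zeta<\zeta_a$ by
\[
 \zeta+\beta/\zeta=1+\beta+h^2b,\qquad\zeta_a+\beta/\zeta_a=1+\beta+h^2a .
\]
The first equation gives $(\zeta-1)(\zeta-1+h^2)=\zeta h^2b\ge h^2\lambda/2$. Since $h\le\sqrt\lambda/4$, it follows that
\begin{equation}\label{eq:zeta}
 \zeta\ge1+h\sqrt\lambda/2\ge e^{h\sqrt\lambda/4}.
\end{equation}

\emph{Step 2: a linear estimate.}
On $\ell^2(\mathbb Z;\R^N)$, set
\[
 (\mathcal Au)_k:=\zeta u_{k+1}-(1+\beta)u_k+(\beta/\zeta)u_{k-1}+h^2Hu_k .
\]
We claim that
\begin{equation}\label{eq:coercive}
 \norm{\mathcal Au}_{\ell^2}\ge\tfrac12h^2\omega\norm u_{\ell^2}=4rh^2\norm u_{\ell^2}.
\end{equation}
For an eigenvalue $\mu$ of $H$, the Fourier symbol is
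\[
 h^2(\mu+b)-(\zeta+\beta/\zeta)(1-\cos\varphi)+\mathrm i\,(\zeta-\beta/\zeta)\sin\varphi .
\]
Here $\omega\le|\mu+b|\le2$ and $1\le\zeta+\beta/\zeta\le2$.
If the real part has modulus below $h^2\omega/2$, then $h^2\omega/4\le1-\cos\varphi\le3h^2\le1$, so $\sin^2\varphi\ge h^2\omega/4$. Also
\[
 (\zeta-\beta/\zeta)^2=(1+\beta+h^2b)^2-4\beta\ge2h^2b\ge h^2\omega .
\]
The imaginary part then has modulus at least $h^2\omega/2$. Plancherel's identity gives \eqref{eq:coercive}.

\emph{Step 3: two trapped trajectories.}
Suppose two states in $\cT_{\bar x}$ differ by $tv$, where $v:=(e,(1-\zeta_a^{-1})e/h)$. Set $x_{-1}:=x_0-hp_0$ for each, and let $y_k$ be the difference of their positions. Then $y_0=te$ and $y_{-1}=t\zeta_a^{-1}e$. For $0\le k<T$ we have $\norm{y_k}\le4r$ and
\[
 y_{k+1}-(1+\beta)y_k+\beta y_{k-1}+h^2Hy_k=-h^2E_ky_k,\qquad\norm{E_k}_{\rm op}\le2r,
\]
where $H+E_k$ is the mean Hessian on the segment joining the two positions.
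Extend the sequence by $y_k:=t\zeta_a^ke$ for $k<0$. The same equation then holds for all $k<0$, with $E_k=0$.

Let $u_k:=\zeta^{-k}y_k$ for $k<T$ and $u_k:=0$ for $k\ge T$. This sequence is in $\ell^2$ because $\zeta_a>\zeta$.
We have $(\mathcal Au)_k=-h^2E_ku_k$ for $k<T-1$, and $(\mathcal Au)_k=0$ for $k>T$. The entries at $T-1$ and $T$ have norms at most $12r\zeta^{1-T}$ and $4r\zeta^{1-T}$. Hence \eqref{eq:coercive} gives
\[
 4rh^2\norm u_{\ell^2}\le2rh^2\norm u_{\ell^2}+16r\zeta^{1-T},
 \qquad\text{so}\qquad|t|\le\norm u_{\ell^2}\le8h^{-2}\zeta^{1-T}.
\]

\emph{Step 4: covering.}
Since $\norm v\le2/h$, each line parallel to $v$ meets $\cT_{\bar x}$ in a set of length at most $16h^{-3}\zeta^{1-T}$. The set $\cT_{\bar x}$ lies in a ball of radius $2R$, so Fubini's theorem gives $\vol\cT_{\bar x}\le4h^{-3}(4R)^{2N}\zeta^{1-T}$.
Let $\bar x$ range over a maximal $r$-separated subset of $\{\norm x\le R,\ \lambda_{\min}(\nabla^2f(x))\le-\lambda\}$. There are at most $(3R/r)^N$ such points, and the sets $\cT_{\bar x}$ cover $\cT(R,T)$. Now apply \eqref{eq:zeta}.
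\end{proof}

\subsection{Polynomial-time convergence}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_0:=A/C$. The constants $C_1,C_2$ below are universal and do not depend on $C$. For $C$ large, \eqref{eq:condition} implies $h\le\sqrt\lambda/4$ and $\Delta\le A\le1/h$.
Divide the indices into consecutive windows, and put $P_0:=\eta/160$ and $j_0:=\lceil C_1A_0\rceil$. For $C$ large,
\[
 k_\star:=j_0T\le A/h^2\le h^{-3}.
\]
Call an admissible state \emph{bad} if \eqref{eq:success} fails for every $k<k_\star$.

\emph{Step 1: a bad trajectory has a free window with $P\le P_0$.}
We count the other windows among the first $j_0$. At most $Q$ are not free. By Lemma~\ref{lem:window}(a), at most $64\Delta/\eps^2$ free windows have $P>\eps/8$.
In a free window with $P\le\eps/8$, the marked iterate satisfies the first two inequalities of \eqref{eq:success}. It must therefore be an approximate saddle.

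The free windows form at most $Q+1$ runs of consecutive windows. Fix one run. By \eqref{eq:energy} and Lemma~\ref{lem:window}(b), the polygon through its positions satisfies $f\le f_\star+\Delta$ and $\norm{\nabla f}\le8\nu+h\nu\le9\nu$. So it lies in one component $Z$ of Assumption~\ref{ass:levels}.

Let $s\in(P_0/2,1/8]$ be a power of two. List, in order, the windows of the run with $s<P\le\min(2s,\eps/8)$. At their marked indices, \eqref{eq:loj} gives
\[
 \dist(\cE_k,\cC_Z)\le M(16s)^\alpha+2s^2\le258Ms^\alpha .
\]
The marked energies of the $i$th and $(i+2)$th windows in the list differ by more than $s^2$, because the $(i+1)$th window lies between them. The list therefore has at most
\[
 2K(1+516Ms^{\alpha-2})\le1034KM(P_0/2)^{\alpha-2}
\]
members. Summing over $s$ and over the runs, the number of windows that are not free or have $P>P_0$ is at most
\[
 Q+\frac{64\Delta}{\eps^2}+1034(Q+1)KM(P_0/2)^{\alpha-2}\log_2\frac2{P_0}.
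\]
For a suitable $C_1$ this is less than $j_0$, which proves the claim.

\emph{Step 2: that window starts in the trapping set.}
By Lemma~\ref{lem:window}(b), its positions stay within $5P_0/h\le r$ of the first one. Its marked iterate is an approximate saddle, so the Hessian at the first position has an eigenvalue below $-2\lambda+r\le-\lambda$.
For $k\le k_\star$ we have $\norm{p_k}\le\sqrt{2\Delta}\le\sqrt{2/h}$, and hence
\[
 \norm{p_k},\ \norm{x_k}\le R+h^{-2}\sqrt{2/h}\le R':=2R/h^3 .
\]
Thus every bad trajectory belongs to $\cT(R',T)$ at one of the times $0,T,\ldots,(j_0-1)T$.

\emph{Step 3: pull back to time zero.}
Use Propositions~\ref{prop:laws} and~\ref{prop:trap}, together with $\beta^{-1}\le e^{2h^2}$ and $T-1\ge2/h^2$. The bad states have volume at most
\[
 j_0\,\bigl(2^N(k_\star+1)\bigr)^Q\,e^{10Nj_0}\cdot4h^{-3}(48R'^3/r)^N\cdot e^{-\sqrt\lambda/(2h)} .
\]
We have $1/h\le1/\eta$, $1/r\le32/\eta$ and $(Q+1)\log(2R/\eta)\le A_0$. So the product of all factors except the last is at most $e^{C_2NA_0}$.
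By \eqref{eq:condition}, $C_2NA_0\le\sqrt\lambda/(4h)$ when $C\ge4C_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The failure probability is at most $\sigma^{-2N}e^{-\sqrt\lambda/(4h)}$. This is at most $\delta$ when $\sqrt\lambda/h\ge8N\log(1/\sigma)+4\log(1/\delta)$.
For $\alpha=2$, $A=C\overline K\log(2R/\eta)$. Both this requirement and \eqref{eq:condition} then hold for some $1/h=\widetilde O(N\overline K/\sqrt\lambda)$, and $A/h^2$ has the stated size.
For $\alpha<2$, take $h\le\eps$, so that $\eta=h\lambda/N$. Then \eqref{eq:condition} follows from $CN^2\overline Kh^{\alpha-1}\log(2R/\eta)\le\lambda^2$, and it implies $A/h^2\le h^{-3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
At an index $k_1\le A/h^2$ satisfying \eqref{eq:success}, hypothesis (ii) gives $\cE_{k_1}-f_\star\le e_0$. Afterwards $\norm{p_k}^2\le2e_0\le\nu^2$, so every later window is free.
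Consider a window starting at $k\ge k_1$. Applying (i) at its marked index and then Lemma~\ref{lem:window}(a),
\[
 \cE_{k+T}-f_\star\le65MP^2\le65M(\cE_k-\cE_{k+T}).
\]
So every $T\le5/h^2$ steps multiply the excess energy by at most $65M/(65M+1)\le e^{-1/(66M)}$. The factor $2$ in the statement accounts for an incomplete last window.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:morse}]
Let $f(x)\le f_\star+\Delta$ and $\norm{\nabla f(x)}\le9\nu=\mu^2/8$.
On the closed ball of radius $\mu/2$ about $x$, the map $y\mapsto y-\nabla^2f(x)^{-1}\nabla f(y)$ is a $\frac12$-contraction, and it moves $x$ by at most $\norm{\nabla f(x)}/\mu$.
The ball therefore contains exactly one critical point $x^*$, and $\norm{x-x^*}\le2\norm{\nabla f(x)}/\mu\le\mu/4$.
Uniqueness makes $x^*$ locally constant in $x$. Moreover $|f(x)-f(x^*)|\le\frac12\norm{x-x^*}^2$.
Hence Assumption~\ref{ass:levels} holds with $K=1$, $\alpha=2$ and $M=2/\mu^2$.
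Apply Corollary~\ref{cor:random}(a) with $\lambda=\mu/4$, noting that $1/\mu\le1/\eps$. At an iterate satisfying \eqref{eq:success} the Hessian is at least $\mu\Id$. So $\nabla^2f(x^*)\succ0$, and $x^*$ is a local minimizer.
\end{proof}

\subsection{The separation}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Write $f_N=F(s)$, and set $s_{N+1}:=0$ and $D:=4N$. Since $c_{j+1}+1=c_j-1$,
\[
 F_j:=\frac{\partial F}{\partial s_j}=c_j-(c_j+1)s_{j-1}-(c_j-1)s_{j+1},\qquad
 \partial_jf=F_j\sin2\xi_j,\qquad\partial_j^2f=2(1-2s_j)F_j .
\]
Thus $|F_j|\le c_j<D$. If $s_{j-1}=0$ then $F_j\ge1$, and if $s_{j-1}=1$ then $F_j\le-1$.
The $j$th summand of \eqref{eq:example} is at least $-s_j$. So $f_\star=-N$ and
\begin{equation}\label{eq:lastcoord}
 f(x)-f_\star\ge1-s_N .
\end{equation}

\emph{The landscape.}
Put $d_j:=\min(s_j,1-s_j)$ and suppose $\norm{\nabla f}^2\le1/(4D)$. We claim that for all $j\ge1$,
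\[
 |F_j|\ge\tfrac12,\qquad d_j\le2(\partial_jf)^2\le\tfrac1{2D}.
\]
Indeed $d_0=0$. If $d_{j-1}\le1/(2D)$, then $|F_j|\ge1-Dd_{j-1}\ge\frac12$, and so $(\partial_jf)^2=4s_j(1-s_j)F_j^2\ge d_j/2$.

Let $\bar s\in\{0,1\}^N$ be the vertex nearest to $s$. The value $F(\bar s)$ is an integer, and $|f-F(\bar s)|\le D\sum_jd_j\le2D\norm{\nabla f}^2$. With $\cC:=\mathbb Z\cap[-N,4N^2]$ we obtain
\begin{equation}\label{eq:multiPL}
 \dist(f(x),\cC)\le2D\norm{\nabla f(x)}^2\qquad\text{for all }x,
\end{equation}
since for larger gradients the right side exceeds $\frac12$. In particular, $f-f_\star\le2D\norm{\nabla f}^2$ on $\{f\le f_\star+\frac12\}$.
If $\bar s\ne(1,\ldots,1)$, its first zero coordinate has $F_j\le-\frac12$, and hence $\partial_j^2f\le-\frac12$.

\emph{Part (c).}
Since $L=\rho=C_0N$, normalization replaces $f$ by $f/L$ and $p$ by $p/\sqrt L$. By the preceding paragraph, Assumption~\ref{ass:levels} and the hypotheses of Corollary~\ref{cor:exp} hold with
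\[
 \alpha=2,\quad K=6N^2,\quad M=2DL,\quad\lambda=\frac1{8L},\quad\eps=\frac1{L\sqrt{8D}},\quad e_0=\frac1{2L}.
\]
For $c\le1$, all states in $\mathcal B$ are admissible with $R=1$ and $\Delta=O(N)$. For $h=N^{-6}$ we get $A=O(N^4\log N)$, so \eqref{eq:condition} holds for large $N$.
The exceptional volume is $e^{-\Omega(N^{11/2})}$, while the initial density is $e^{O(N\log N)}$. Finally, $(h^2k-A)/(330M)\ge k/N^{15}$ for $k\ge N^{17}$ and large $N$.

\emph{A criterion for slow convergence.}
Let $z_i$ be the state of coordinate $i$. It is $\xi_i$ for gradient descent, and $\xi_i$ together with its normalized velocity for heavy ball.
Suppose there are norms with $|z_i|_i\ge|\xi_i|$, a threshold $a\le\frac14$, and numbers $\gamma_i,\theta>0$, such that one step multiplies $|z_i|_i$ by at most
\begin{enumerate}
\item[(1)] $e^{\gamma_i}$, if $|z_l|_l\le a$ for all $l\ge i$;
\item[(2)] $e^{-\theta\gamma_i}$, if $i\ge2$ and $|z_l|_l\le a$ for all $l\ge i-1$.
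\end{enumerate}
Suppose also that initially $|z_l|_l\le a$ for all $l$. Let $T_j$ be the first time at which $|z_i|_i>a$ for some $i\ge j$. Then $1\le T_1\le\cdots\le T_N$.
If $j\ge2$ and $T_j<\infty$, the coordinate $i\ge j$ that crosses the threshold at time $T_j$ satisfies
\[
 a<a\exp\bigl(-\theta\gamma_iT_{j-1}+\gamma_i(T_j-T_{j-1})\bigr).
\]
Hence $T_N\ge(1+\theta)^{N-1}$. Before time $T_N$, \eqref{eq:lastcoord} gives $f-f_\star\ge15/16$.

\emph{Part (a).}
A step multiplies $\xi_i$ by $1-2\tau F_i\sinc(2\xi_i)$, where $\sinc t:=\sin(t)/t$. This factor is nonnegative because $L\ge2c_i$.
Take $|z_i|_i:=|\xi_i|$ and $a=\frac14$. Below the threshold, $s_i\le1/16$ and $0.95\le\sinc(2\xi_i)\le1$.
In case (1), $F_i\ge-1-(c_i-1)/16\ge-c_i/4$, since $c_i\ge5$. In case (2), $F_i\ge7c_i/8$.
The criterion therefore holds with $\gamma_i=\tau c_i/2$ and $\theta=3$.

\emph{Part (b).}
A step multiplies $z_i\in\R^2$ by $G_h(w_i)$, where
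\[
 G_h(w):=\Id+h\begin{pmatrix}-hw&\beta\\-w&-h\end{pmatrix},\qquad w_i:=\frac{2F_i\sinc(2\xi_i)}{L}\in[-1,1].
\]
Let $\bar w_i:=2c_i/L\in[4/C_0,1]$. There is a norm, equivalent to the Euclidean norm with universal constants, in which $G_h(\bar w_i)$ has operator norm at most $1-c'h^2$, with $c'>0$ universal.

To see this, first let $h$ be below a small universal $h_0$. The matrix multiplying $h$ then has uniformly separated complex conjugate eigenvalues, and hence a uniformly conditioned eigenbasis. In that basis $G_h(\bar w_i)$ has norm $(\det G_h)^{1/2}=\sqrt\beta$.
For $h\in[h_0,1]$, the matrices $G=G_h(\bar w)$ with $\bar w\in[4/C_0,1]$ form a compact family. Their spectral radii are below one, because $0\le\det G=\beta<1$ and $|\tr G|<1+\beta$. In this range use the norm $(\sum_{k\ge0}\norm{G^kz}^2)^{1/2}$.

Scale these norms to dominate the Euclidean norm. In all cases $G_h(w_i)$ has operator norm at most $1+C'h$, with $C'$ universal.
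In case (2), $|w_i-\bar w_i|\le3a^2$, so the operator norm is at most $1-c'h^2+C'ha^2$.
Choose $a^2:=c''/N\le c''h$ with $c''$ small and universal. The criterion holds with $\gamma_i=C'h$ and $\theta=c'h/(2C')$. For $c$ small, every state in $\mathcal B$ starts below the threshold.
\end{proof}

\subsection{Two-layer linear networks}\label{app:linear}

The absence of spurious minima in this problem is classical \citep{BaldiHornik1989}; see \citet{Ge2017} for quantitative strict saddle estimates with the balancing penalty. We also need \eqref{eq:loj}, so we prove both properties directly.

Below, $a\lesssim b$ and $a=O(b)$ mean $\norm a\le B^cb$ for a universal $c$. A quantity is \emph{small} if it is at most $B^{-c}$ for a sufficiently large universal $c$.
Put $\Gamma:=U^\top U-V^\top V$. The identity
\[
 \norm{W^\top W}^2=\norm\Gamma^2+4\norm{VU^\top}^2
\]
shows that $f\lesssim1$ implies $W\lesssim1$.
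Let $n_0:=\min(n,d_v)$. For $I\subset\{1,\ldots,d_v\}$ let $f_I:=\frac12\sum_{i\notin I}\sigma_i^2$. By the Eckart--Young theorem, $f_\star=f_{\{1,\ldots,n_0\}}$.

\begin{lemma}[Approximate critical points]\label{lem:landscape}
Consider the set where $f\lesssim1$ and $g:=\norm{\nabla f(W)}$ is small. On this set there is a locally constant index set $I=I(W)$, with $|I|\le n_0$, such that $|f(W)-f_I|\lesssim g^{4/3}$.
If $I\ne\{1,\ldots,n_0\}$, then $\lambda_{\min}(\nabla^2f(W))\le-B^{-c}$ for a universal $c$.
\end{lemma}

\begin{proof}
Put $Z:=VU^\top C_z^{1/2}$, $D:=Z-Y$ and $E:=DC_z^{1/2}$.
The two terms of \eqref{eq:network} have gradients $(E^\top V,EU)$ and $(U\Gamma,-V\Gamma)$. These are orthogonal because $\Gamma$ is symmetric, so each has norm at most $g$.
The second has squared norm $\tr(\Gamma^2W^\top W)\ge\tr|\Gamma|^3$, since $W^\top W\succeq\pm\Gamma$. Therefore
\begin{equation}\label{eq:approxcrit}
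 \Gamma=O(g^{2/3}),\qquad EU=O(g),\qquad D^\top V=O(g),\qquad DZ^\top=EUV^\top=O(g).
\end{equation}

\emph{The level.}
Let $a$ be a unit eigenvector of $VV^\top$ with eigenvalue $t^2$, $t\ge0$. Then
\[
 t\sigma_{d_v}\le t\norm{Z^\top a}+t\norm{D^\top a}\lesssim t^2+g .
\]
So either $t\lesssim g$ or $1\lesssim t$, and these ranges are separated when $g$ is small. Let $\Pi$ be the spectral projector onto the second range and $\Pi^\perp:=\Id-\Pi$. Then $\Pi$ is continuous in $W$, and $\Pi^\perp V$, $\Pi^\perp Z$ and $\Pi D$ are $O(g)$. Consequently
\begin{equation}\label{eq:residual}
 \norm{\Pi^\perp Y}^2=\norm{\Pi^\perp Z}^2-2\ip{\Pi^\perp V}{EU}+\norm D^2-\norm{\Pi D}^2=\norm D^2+O(g^2).
\end{equation}
Also $\Pi^\perp YY^\top\Pi=-\Pi^\perp DZ^\top\Pi+O(g)=O(g)$, so $\Pi$ commutes with $YY^\top$ up to $O(g)$.
In the eigenbasis of $YY^\top$, the singular value gaps give $\Pi_{ij}=O(g)$ for $i\ne j$. Then $\Pi^2=\Pi$ gives $\Pi_{ii}(1-\Pi_{ii})=O(g^2)$.
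The set $I:=\{i:\Pi_{ii}>\frac12\}$ is thus locally constant. It satisfies $|I|=\rank\Pi\le n_0$ and $\frac12\norm{\Pi^\perp Y}^2=f_I+O(g^2)$.
Together with \eqref{eq:approxcrit} and \eqref{eq:residual}, this proves the first claim.

Write $Y=\sum_i\sigma_ia_ib_i^\top$. We have also obtained
\[
 Z=\Pi Y+O(g)=\sum_{i\in I}\sigma_ia_ib_i^\top+O(g).
\]

\emph{Negative curvature when $|I|<n_0$.}
Here $\Pi^\perp\ne0$, so \eqref{eq:residual} gives $1\lesssim s:=\norm E_{\rm op}$. Take unit vectors with $Eb=sa$ and $E^\top a=sb$. By \eqref{eq:approxcrit}, $U^\top b$ and $V^\top a$ are $O(g)$.
Since $\rank(\Pi V)<n$, there is a unit vector $z$ with $\Pi Vz=0$. Then $Vz=O(g)$ and $\norm{Uz}^2=O(g^{2/3})$.
Along the line $(U-tbz^\top,V+taz^\top)$, the imbalance is $\Gamma+t\,O(g)$ and the predictor is
\[
 VU^\top+t\bigl(a(Uz)^\top-Vzb^\top\bigr)-t^2ab^\top .
\]
The second derivative of $f$ at $t=0$ is therefore $-2s+O(g^{2/3})$.

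\emph{Negative curvature when $|I|=n_0$ and $I\ne\{1,\ldots,n_0\}$.}
Now $n_0=n<d_v$. So $V$ has $n$ singular values in the second range, and $(W^\top W)^{-1}=O(1)$.
Choose $i<j$ with $i\notin I$ and $j\in I$. Let $\Omega_a:=a_ia_j^\top-a_ja_i^\top$ and $\Omega_b:=b_ib_j^\top-b_jb_i^\top$. For a symmetric $n\times n$ matrix $X$, consider the curve
\[
 V(t):=e^{t\Omega_a}Ve^{-tX},\qquad U(t):=C_z^{-1/2}e^{t\Omega_b}C_z^{1/2}Ue^{tX}.
\]
Then $\Gamma'(0)=\Gamma_1+XW^\top W+W^\top WX$, where $\Gamma_1=O(1)$ is symmetric and independent of $X$. Solving this Lyapunov equation gives $X=O(1)$ with $\Gamma'(0)=0$. The penalty then has second derivative $O(g^{2/3})$ at $t=0$.

Meanwhile $Z(t)=e^{t\Omega_a}Ze^{-t\Omega_b}$ has constant norm. Up to a constant and a term with second derivative $O(g)$,
\[
 \ip{Z(t)}Y=\sigma_j(\sigma_j\cos^2t+\sigma_i\sin^2t).
\]
Thus $f(W(t))$ has second derivative $-2\sigma_j(\sigma_i-\sigma_j)+O(g^{2/3})$ at $t=0$.
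Since $W'(0)$ and $W''(0)$ are $O(1)$, this differs from $\ip{W'(0)}{\nabla^2f(W)W'(0)}$ by $O(g)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
The dimension is $N=n(d_u+d_v)\le2B^2$. By Gaussian concentration, the initial state has norm $O(1)$ with probability at least $1-e^{-B}/2$. On this event $\cE_0\le\Delta$ for a fixed $\Delta=O(1)$.

Replace $f$ by $\chi\circ f$, where $\chi$ is smooth and nondecreasing, equals the identity up to $f_\star+\Delta+1$, is constant beyond $f_\star+\Delta+2$, and has universally bounded first three derivatives.
Because the relevant sublevel set has radius $O(1)$, the new function satisfies Assumption~\ref{ass:smooth} with $L=\rho=O(1)$. By Proposition~\ref{prop:laws} its iterates stay in $\{f\le f_\star+\Delta\}$, so they coincide with the iterates for $f$.
Normalizing to $L=\rho=1$ changes all scales by powers of $B$. The logarithm of the supremum of the initial density is then at most a power of $B$.

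Choose $\nu$ and $\lambda$ small, and let $\eps$ be $\epsilon$ times a small factor. Lemma~\ref{lem:landscape} gives Assumption~\ref{ass:levels} with one level per component, $\alpha=4/3$ and $M=O(1)$. Also $Q=O(1)$.
For $h=(\epsilon/B)^{c_1}$ with a large universal $c_1$, condition \eqref{eq:condition} holds and the exceptional set of Theorem~\ref{thm:main} has probability at most $e^{-B}/2$.
Outside this set, some $k\le h^{-3}$ satisfies \eqref{eq:success}. By Lemma~\ref{lem:landscape} that iterate has $I=\{1,\ldots,n_0\}$, so $\cE_k-f_\star\lesssim\eps^{4/3}$. In the original units this is at most $\epsilon$, by the choice of $\eps$. Monotonicity of the energy extends the bound to all later iterates.

For $\nu=\infty$, use the same argument with the $K$ levels $\{f_I:|I|\le n_0\}$ and $h=(\epsilon/(KB))^{c_1}$.
\end{proof}

\end{document}
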